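\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Vcal}{\mathcal V}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\tr}{tr}

\title[Adapted Decimation Down to the Critical Rate]{Adapted Decimation on Harmonic Frames: Sharp Frame Bounds Down to the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adapted decimation compresses the $m$ outputs of an $r$-th order $\Sigma\Delta$ quantizer to $\eta=m/\rho$ numbers. For a class of unitarily generated frames in $\CC^k$, Lin proved that the reconstruction error is $O(\rho^{-r})$ when $\eta\ge3rk$. We show that the same operator works at every order as soon as the frequencies of the frame lie among $K\le\eta$ consecutive integers or half-integers centered at zero. This includes the critical rate $\eta=k$. For harmonic frames, where $k=K$, we determine the lower frame bound after decimation for all $r,\rho$ and $k\le\eta$, up to a factor $C^r$ with $C$ absolute. At the critical rate, the normalized least singular value is $\min\{\rho,r\}^{-r}$ up to such a factor, in every dimension. For stable quantizers, the error then decays with the optimal exponent $1/(2k)$ in the number of bits. With constants depending on the frame, we also reach the critical rate for every symmetric set of real frequencies in $(-\eta/2,\eta/2)$.
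\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A $\Sigma\Delta$ quantizer replaces highly redundant samples by letters from a small alphabet. For bandlimited functions, a stable scheme of order $r$ has error $O(\rho^{-r})$ at oversampling ratio $\rho$ \cite{DD}. Its output is expensive to store, since the number of letters is proportional to $\rho$. The usual remedy is decimation \cite{Can}: one applies a moving average $r$ times and keeps one value in each block. Daubechies and Saab \cite{DS} proved that this preserves the order of the error with only $O(r\log\rho)$ bits per block.

\subsection{Motivation}
A finite frame expansion has a first sample, so the moving averages pass through a transient. Lin \cite{L2} introduced adapted decimation for this setting. He bounded the decimated frame from below by a sub-frame that avoids the transient, under the assumption that $\eta\ge3rk$ values are stored for a signal in $\CC^k$. The resulting error with $\mathscr R$ bits is at best $O(2^{-\mathscr R/(6rk)})$, while a volume comparison allows $2^{-\mathscr R/(2k)}$. Thus the guarantee per bit deteriorates as the order increases.

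When $\eta=k$, no stored value can be discarded. One has to decide whether the transient carries the missing information, and how stably it does so.

\subsection{Results and Outline}
Theorem \ref{main} answers both questions for unitarily generated frames whose frequencies lie among $K\le\eta$ consecutive integers or half-integers centered at zero. Its lower frame bound is sharp for harmonic frames, up to $C^r$, over the whole range of parameters. Theorem \ref{other} treats further spectra, including those allowed in \cite{L2}.

Section \ref{prelim} fixes the setting and reviews earlier work. The results are stated in Section \ref{contri} and proved in Section \ref{proofs}, which begins with a roadmap.

\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{$\Sigma\Delta$ Quantization on Finite Frames}
We identify a frame for $\CC^k$ with its analysis matrix $\Phi\in\CC^{m\times k}$. Its \emph{lower frame bound} is $\min_{\|x\|_2=1}\|\Phi x\|_2^2$, and $\Phi^\dagger=(\Phi^*\Phi)^{-1}\Phi^*$. In every dimension, $\Delta$ denotes the backward difference matrix: $(\Delta v)_n=v_n-v_{n-1}$, with $v_0=0$. An $r$-th order $\Sigma\Delta$ scheme produces $q\in\mathscr A^m$ and $u\in\CC^m$ such that
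\begin{equation}\label{SD}
\Phi x-q=\Delta^ru.
\end{equation}
Here $\mathscr A=\mathscr A_0+\imath\mathscr A_0$ and $\mathscr A_0=\{(2j+1)\delta/2:-L\le j<L\}$. The scheme is \emph{stable} if $\|u\|_\infty$ is bounded independently of $m$ on the signals considered. Our estimates use only \eqref{SD}.

\subsection{Unitarily Generated Frames}
Let $\Omega\in\CC^{k\times k}$ be Hermitian, with eigenvalues $\lambda_j$ (the \emph{frequencies}) and orthonormal eigenvectors $v_j$. Let $\phi_0$ be a unit vector. The associated unitarily generated frame (UGF) consists of the vectors $e^{2\pi\imath\Omega n/m}\phi_0$, $1\le n\le m$. Thus
\begin{equation}\label{UGF}
(\Phi x)_n=\sum_{j=1}^k\langle x,v_j\rangle\overline{\langle\phi_0,v_j\rangle}\,e^{-2\pi\imath\lambda_jn/m}.
\end{equation}
Put $C_{\phi_0}=\min_j|\langle\phi_0,v_j\rangle|^2\le1/k$ and
\[
\Lambda_K=\Big\{-\frac{K-1}2,\,-\frac{K-3}2,\,\dots,\,\frac{K-1}2\Big\}.
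\]
By the \emph{harmonic frame} we mean the UGF with spectrum $\Lambda_k$ and $C_{\phi_0}=1/k$.

\subsection{Perspective and Prior Works}

\subsubsection{Finite Frames}
The deterministic analysis of $\Sigma\Delta$ quantization on finite frames goes back to \cite{BPY}. Sobolev duals \cite{BLPY} give error $O(m^{-r})$ for smooth frames, using all of $q$. Chou and G\"unt\"urk \cite{CG} obtain entropic rate-distortion performance for Fourier frames with a different quantizer. One can also reach the optimal exponent in the bit-rate by reconstructing $x$ and quantizing it again. Decimation is of interest because it is linear, causal, and independent of the frame.

\subsubsection{Decimation}
Iwen and Saab \cite{IS} compress $\Delta^{-r}q$ by a random matrix. Their result covers many more frames than ours, with an exponent that is optimal up to a constant factor. For harmonic frames and $r=1$, decimation at the critical rate was analyzed in \cite{L1}, which also treats $r=2$ with another operator. The closest work is \cite{L2}, whose operator and dual frame we keep.

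\subsubsection{Fourier Submatrices and Splines}
Discarding the transient leaves a rescaled contiguous submatrix of the Fourier matrix. Such matrices can be exponentially ill-conditioned \cite{Bar,SU}. To make use of the transient, we express interpolation determinants through characters of unitary groups. The link between these characters and splines is known; see Olshanski \cite{O1,O2}. Couplings of interlacing arrays related to Lemma \ref{coupling} occur in \cite{BF}. We also borrow the knot insertion proof of total positivity \cite{BD} and an extrapolation inequality of Tur\'an's type \cite{Tur}.

\subsection{Notation}
\begin{itemize}
\item $r,\rho,\eta\in\NN$: the order, the block size, and the number of stored values. Always $m=\rho\eta$.
\item $D_\rho$: the $\eta\times m$ matrix with $(D_\rho v)_l=v_{l\rho}$.
\item $\nabla_pY(n)=Y(n)-Y(n-p)$ for sequences on $\ZZ$, and $\nabla=\nabla_1$.
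\item $\omega^t=e^{2\pi\imath t/m}$ for real $t$.
\item $C$: an absolute constant, which may increase from line to line.
\item $b(n)=\binom{n+r-1}r$. For $n\ge1$,
\begin{equation}\label{b}
\Big(\frac{n+r}{2r}\Big)^r\le b(n)\le\Big(\frac{e(n+r)}r\Big)^r.
\end{equation}
\end{itemize}

\section{Contributions}\label{contri}

\subsection{Past Result: Adapted Decimation}
We write the operator in the form given by \cite[Lemma 4.1]{L2}.

\begin{definition}
The adapted decimation operator is $A_r=\rho^{-r}\Delta^rD_\rho\Delta^{-r}$. When $A_r\Phi$ is a frame, the reconstruction error is
\[
\mathscr E=\|x-(A_r\Phi)^\dagger A_rq\|_2.
\]
\end{definition}

Equivalently, $A_r=D_\rho S^r$, where $(Sv)_n=\rho^{-1}\sum_{i=0}^{\rho-1}v_{n-i}$ and $v_n=0$ for $n\le0$. In particular, $(A_rq)_l$ depends only on $q_1,\dots,q_{l\rho}$.

\begin{theorem}[Lin \cite{L2}]\label{lin}
Let $\Phi$ be a UGF with $C_{\phi_0}>0$ whose frequencies are nonzero integers in $[-\eta/2,\eta/2]$, distinct modulo $\eta$. If $\eta\ge3rk$, then $A_r\Phi$ is a frame, $A_rq$ can be stored in $\mathscr R=2\eta\log_2(2L(2m)^r)$ bits, and $\mathscr E=O(\|u\|_\infty\rho^{-r})$ as $\rho\to\infty$.
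\end{theorem}

Distinctness is implicit in \cite{L2}. The constant stated there for the error is $4\pi^{2r}\eta^{r-1}/(kC_{\phi_0})$.

\subsection{Main Result: Decimation Down to the Critical Rate}
Given $1\le K\le\eta$, define $s\ge0$, $w\ge1$ and $\kappa\ge1$ by
\begin{equation}\label{kappa}
s=\eta-K,\qquad w^w=\frac{\eta}{s+1},\qquad
\kappa=\min\Big\{\rho,\ r,\ \max\Big(w,\frac r{s+1}\Big)\Big\}.
\end{equation}

\begin{theorem}\label{main}
Let $r,\rho\in\NN$ and $K\le\eta$ be arbitrary. Let $\Phi$ be a UGF with $C_{\phi_0}>0$ whose frequencies are distinct and belong to $\Lambda_K$. The following hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] {\bf Signal reconstruction:} $A_r\Phi$ is a frame, with lower frame bound at least $\eta C_{\phi_0}(C\kappa)^{-2r}$.
\item[(b)] {\bf Sharpness:} For the harmonic frame with $k=K$, the lower frame bound of $A_r\Phi$ is at most $\eta C_{\phi_0}(\kappa/C)^{-2r}$.
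\item[(c)] {\bf Error estimate:}
\[
\mathscr E\le\frac{(C\kappa)^r}{\sqrt{C_{\phi_0}}}\,\|u\|_\infty\frac1{\rho^r}.
\]
\item[(d)] {\bf Efficient data storage:} $A_rq$ takes at most $2^{\mathscr R}$ values, where $\mathscr R=2\eta\log_2(2L\rho^r)$, and
\[
\mathscr E\le\frac{2L(C\kappa)^r}{\sqrt{C_{\phi_0}}}\,\|u\|_\infty\,2^{-\mathscr R/(2\eta)}.
\]
\end{itemize}
\end{theorem}

Every set of integer frequencies in $(-\eta/2,\eta/2)$ is covered, zero included, and no relation between $r$ and $\eta$ is needed. For the harmonic frame we may take $\eta=k$. With a stable scheme, (d) then gives the exponent $1/(2k)$ in place of $1/(6rk)$. By volume comparison, no encoding of a ball in $\CC^k$ has a larger exponent.

\begin{remark}[The size of $\kappa$]
At the critical rate, $\kappa=\min\{\rho,r\}$ in every dimension. If a fraction $\epsilon=s/\eta$ of the band is unused and $r\le s$, then $\kappa=\min\{\rho,r,w\}$. Here $w$ grows only like $\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.
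\end{remark}

\begin{remark}[Comparison with undecimated reconstruction]
Consider the harmonic frame with $\eta=k\ge4r+2$. Choose a linear combination $u$ of the $r+1$ sequences $\omega^{\nu n}$ with largest $\nu\in\Lambda_k$ that vanishes at $1-r,\dots,0$ and has a unit coefficient vector. These $\nu$ are at least $k/4$, so $\Delta^ru=\Phi x$ with $\|x\|_2\ge\sqrt k\rho^{-r}$. Also $\|u\|_\infty\le\sqrt{r+1}$. Hence every $F$ with $F\Phi=I$ satisfies
\[
\|F\Delta^r\|_{\infty\to2}\ge\sqrt{k/(r+1)}\,\rho^{-r}.
\]
Thus no dual frame improves the dependence of (c) on $k$ and $\rho$ if only $\|u\|_\infty$ is used. The factor $\kappa^r$ is proved necessary for the frame bound; we do not claim that it is necessary in (c).
\end{remark}

\begin{theorem}[Other Spectra]\label{other}
Let $\Phi$ be a UGF with $C_{\phi_0}>0$, and let $r\in\NN$.
\begin{itemize}
\item[(a)] Suppose the frequencies are integers in $[-\eta/2,\eta/2]$, distinct modulo $\eta$, and $\eta>(r-1)k$. Then $A_r\Phi$ is a frame and
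\[
\mathscr E\le\frac{\pi^r}{\sqrt{(1-(r-1)k/\eta)\,C_{\phi_0}}}\,\|u\|_\infty\frac1{\rho^r}.
\]
\item[(b)] Suppose the frequencies are distinct real numbers in $(-\eta/2,\eta/2)$ and $\eta\ge\#\{\pm\lambda_1,\dots,\pm\lambda_k\}$. Then $A_r\Phi$ is a frame for every $\rho$, and $\mathscr E\le C'\|u\|_\infty\rho^{-r}$, where $C'$ depends only on $\Omega,\phi_0,\eta,r$.
\end{itemize}
In both cases the bit count of Theorem \ref{main}(d) applies.
\end{theorem}

Part (a) covers every frame in Theorem \ref{lin}. For $r\ge2$, it lowers the constant of \cite{L2} by a factor of at least $3\pi^r\eta^{r-1}/\sqrt k$. The condition on $\eta$ in (b) reads $\eta\ge k$ for symmetric spectra, and it always follows from $\eta\ge2k$.

\section{Proof of Main Results}\label{proofs}

\subsection{Roadmap of the Proof}\label{roadmap}
Let $\Lambda$ consist of the $\eta$ points of $\Lambda_K+\ZZ$ in $(-\eta/2,\eta/2]$. Let $\Tcal$ be the space of sequences $y(n)=\sum_{\nu\in\Lambda}\hat y_\nu\omega^{\nu n}$ on $\ZZ$, and let $\Tcal_K$ be the subspace with frequencies in $\Lambda_K$. We use the norm
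\[
\|y\|^2=\sum_{l=1}^\eta|y(l\rho)|^2=\eta\sum_\nu|\hat y_\nu|^2.
\]
The values $y(\rho),\dots,y(\eta\rho)$ can be prescribed freely in $\Tcal$. Moreover, $|y|$ is $m$-periodic and $\sup|y|\le\|y\|$. Matrices act on $(y(1),\dots,y(m))$. By \eqref{UGF}, the quantity to be estimated is
\[
\sigma=\min\{\|A_ry\|_2:\ y\in\Tcal_K,\ \|y\|=1\}.
\]

To $y\in\Tcal$ we attach two sequences. The first is the solution $Y$ of
\[
\nabla^rY=y,\qquad Y(1-r)=\dots=Y(0)=0,
\]
which equals $\Delta^{-r}y$ on $[1,m]$. Since $D_\rho Y=\rho^r\Delta^{-r}A_ry$,
\begin{equation}\label{Ybound}
|Y(l\rho)|\le b(l\rho)\|y\|,\qquad|Y(l\rho)|\le2^{l+r}\rho^r\|A_ry\|_2\qquad(1\le l\le\eta).
\end{equation}
The second is $h=By:=\rho^{-r}\nabla_\rho^rY\in\Tcal$. We write $h_l=h(l\rho)$. The operator $B$ multiplies $\hat y_\nu$ by $\beta(\nu/\eta)^r$, where
\begin{equation}\label{beta}
\beta(\xi)=\frac1\rho\sum_{i=0}^{\rho-1}e^{-2\pi\imath i\xi/\rho},\qquad
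\frac2\pi\le|\beta(\xi)|=\Big|\frac{\sin\pi\xi}{\rho\sin(\pi\xi/\rho)}\Big|\le1\quad(|\xi|\le\tfrac12).
\end{equation}
From $A_r=D_\rho S^r$ we get
\begin{equation}\label{steady}
(A_ry)_l=h_l\quad(l\ge r),\qquad|(A_ry)_l|\le\max_{1\le n\le l\rho}|y(n)|.
\end{equation}
In particular, $\|A_ry\|_2\le\sqrt r\|y\|$.

Recovering $y$ amounts to interpolating $Y$ from its values at $1-r,\dots,0$ and at multiples of $\rho$. Section \ref{interp} shows that each cardinal function of this problem is a Lagrange polynomial times a ratio of two positive expectations. Section \ref{cardinal} bounds the ratio by a coupling. Sections \ref{lower} and \ref{upper} deduce the two estimates of $\sigma$.

\subsection{The Interpolation Problem Behind $A_r\Phi$}\label{interp}
For a set of integers $T=\{t_1<\dots<t_N\}$, let $V_T$ be the irreducible representation of $U(N)$ with highest weight $(t_N,t_{N-1}+1,\dots,t_1+N-1)$. We use three classical facts \cite{FH}, with the convention $t_{N+1}=\infty$.
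\begin{itemize}
\item \emph{Weyl's formulas.} The character at a matrix with eigenvalues $z_j$ is $\chi_T=\det(z_j^{t_i})/\det(z_j^{i-N})$, and $\dim V_T=\prod_{i<j}\frac{t_j-t_i}{j-i}$.
\item \emph{Branching.} The restriction of $V_T$ to $U(N-1)$ is the direct sum of the $V_{T'}$ with $t_i<t'_i\le t_{i+1}$ for $1\le i<N$.
\item \emph{Pieri's rules.} $V_T\otimes\Sym^d\CC^N$ is the direct sum of the $V_{T'}$ with $t_i\le t'_i<t_{i+1}$ and $\sum(t'_i-t_i)=d$. For the exterior power $\Alt^d\CC^N$, the first condition is replaced by $t'_i-t_i\in\{0,1\}$.
\end{itemize}

From now on $N=K+r$. For $\tau=\{\tau_1<\dots<\tau_K\}$, let $M_T(\tau)$ be the multiplicity of $V_\tau$ in the restriction of $V_T$ to $U(K)$. It counts the chains of $r$ branching steps from $T$ to $\tau$. Thus
\[
\PP_T(\tau)=M_T(\tau)\dim V_\tau/\dim V_T
\]
is a probability distribution, and on its support
\begin{equation}\label{support}
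t_i+r\le\tau_i\le t_{i+r}.
\end{equation}
We write $\EE_T$ for its expectation, and set
\[
\Theta(t)=\frac{\sin(\pi t/m)}{\pi t/m},\qquad J(\tau)=\prod_{i<j}\Theta(\tau_j-\tau_i).
\]
On $[0,m)$ the function $\Theta$ is positive and decreasing, and
\begin{equation}\label{theta}
\Theta(t)\ge1-\frac tm,\qquad
-\frac{\Theta'(t)}{\Theta(t)}=\sum_{n\ge1}\Big(\frac1{nm-t}-\frac1{nm+t}\Big)\le\frac1{m-t}+\frac1m.
\end{equation}
The last inequality follows from $\frac1{(n+1)m-t}-\frac1{nm+t}\le\frac1{nm}-\frac1{(n+1)m}$.

Let $\Vcal_K=\{X:\ZZ\to\CC:\nabla^rX\in\Tcal_K\}$. This is the solution space of the linear recurrence with characteristic polynomial $(z-1)^r\prod_{\nu\in\Lambda_K}(z-\omega^\nu)$.

\begin{lemma}\label{det}
Let $f_1,\dots,f_N$ be a basis of $\Vcal_K$. There is $c\ne0$ such that, for all $T$,
\[
\det(f_j(t_i))=c\prod_{i<j}(t_j-t_i)\cdot\EE_TJ.
\]
If $T\subset[1-r,m]$, then $\EE_TJ>0$, so interpolation on $T$ from $\Vcal_K$ is uniquely solvable.
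\end{lemma}

\begin{proof}
Let $\Xi=\operatorname{diag}(\omega^\nu)_{\nu\in\Lambda_K}$. Vandermonde's formula gives
\begin{equation}\label{sine}
\det(\omega^{\nu\tau_i})_{i,\nu}=\prod_{i<j}2\imath\sin\frac{\pi(\tau_j-\tau_i)}m.
\end{equation}
Hence $\chi_\tau(\Xi)=c_1J(\tau)\dim V_\tau$, with $c_1\neq0$ independent of $\tau$. Restriction to $U(K)$ yields $\chi_T(\Xi\oplus I_r)=c_1\dim V_T\,\EE_TJ$.

Weyl's quotient is unchanged if the sequences $z_j^n$ are replaced by another basis of solutions of the same recurrence. The basis dual to evaluation at $1-N,\dots,0$ depends continuously on the $z_j$. Therefore, although eigenvalues are repeated,
\[
\chi_T(\Xi\oplus I_r)=\det(f_j(t_i))/\det(f_j(i-N)).
\]
This proves the identity. If $T\subset[1-r,m]$, then \eqref{support} gives $\tau\subset[1,m]$, and so $J(\tau)>0$.
\end{proof}

Write $\tau\preceq\tau'$ if $\tau_1\le\tau_1'\le\tau_2\le\dots\le\tau_K\le\tau_K'$.

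\begin{lemma}\label{coupling}
Let $T'$ arise from $T$ by replacing one point $t$ by $t+d\notin T$, where $d>0$. There is a coupling $(\tau,\tau')$ of $\PP_T$ and $\PP_{T'}$ under which $\tau\preceq\tau'$ and $\sum(\tau'_i-\tau_i)\le d$.
\end{lemma}

\begin{proof}
We have $t_i\le t_i'\le t_{i+1}$. Lowering by one each $t'_i$ that exceeds $t_i$ gives a set $T''$ with $t_i\le t''_i<t_{i+1}$. By Pieri's rules, $V_{T'}$ occurs in $V_T\otimes W$, where $W=\Sym^{d_1}\CC^N\otimes\Alt^{d_2}\CC^N$ for some $d_1+d_2=d$.

Let $P$ be the orthogonal projection onto one copy of $V_{T'}$. Let $E_\tau$ and $E'_{\tau'}$ be the projections onto the $U(K)$-isotypic components of $V_T$ and $V_T\otimes W$, respectively. Define
\[
\mu(\tau,\tau')=\tr\big(PE'_{\tau'}(E_\tau\otimes I)\big)/\dim V_{T'}.
\]
Since $P$ commutes with $E'_{\tau'}$, the numerator is the trace of a product of two orthogonal projections. Thus $\mu\ge0$. Summing over $\tau$ gives $\PP_{T'}(\tau')$. The partial trace of $P$ over $W$ commutes with $U(N)$, so by Schur's lemma it is $(\dim V_{T'}/\dim V_T)I$. Hence summing over $\tau'$ gives $\PP_T(\tau)$.

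If $\mu(\tau,\tau')>0$, then $V_{\tau'}$ occurs in $V_\tau\otimes W$. As a representation of $U(K)$, $W$ is a sum of spaces $\Sym^{i}\CC^K\otimes\Alt^{j}\CC^K$ with $i+j\le d$. Pieri's rules now give both assertions.
\end{proof}

\subsection{Estimates of the Cardinal Functions}\label{cardinal}
Fix an integer $0\le a\le s$ and take
\[
T=\{1-r,\dots,0\}\cup\{l\rho:\ a<l\le a+K\}.
\]
For $a<l\le a+K$, let $Z_l\in\Vcal_K$ equal $1$ at $l\rho$ and $0$ on the rest of $T$. For an integer $n\in[1,m]\setminus T$, put $T'=(T\setminus\{l\rho\})\cup\{n\}$, $\xi=n/\rho-l$ and $p=l-a$. Cramer's rule and Lemma \ref{det} give
\begin{equation}\label{Z}
Z_l(n)=\frac{b(n)}{b(l\rho)}\prod_{i=1}^{p-1}\Big(1+\frac\xi i\Big)\prod_{i=1}^{K-p}\Big(1-\frac\xi i\Big)\cdot\frac{\EE_{T'}J}{\EE_TJ}.
\end{equation}

\subsubsection{The Gap at the Boundary}
Suppose $K\ge2$. The weight $J(\tau)$ is small when the gap $g(\tau)=m-\tau_K+\tau_1$ is small. To handle this, let $\rho_0=\lfloor\rho/4\rfloor$. If $\tau_K>t_N-\rho_0$, define $\tau^\flat$ by lowering $\tau_K$ by $\rho_0$. Otherwise let $\tau^\flat=\tau$. This map is at most two-to-one. On the support of $\PP_T$, \eqref{support} gives
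\begin{equation}\label{flat}
\tau_K^\flat\le t_N-\rho_0,\qquad\tau_K^\flat-\tau_i\ge(K-i-\tfrac12)\rho\quad\text{if }\tau^\flat\neq\tau\text{ and }i<K.
\end{equation}
Moreover,
\begin{equation}\label{mult}
M_T(\tau^\flat)\ge M_T(\tau).
\end{equation}
Indeed, in a branching chain the lower constraint on $\tau_K$ is the $K$-th point of the preceding set. That point is at most $t_{N-1}=t_N-\rho$, so the chain stays admissible when $\tau$ is replaced by $\tau^\flat$.

\begin{lemma}\label{gap}
If $K\ge2$, then $\EE_T[J/g]\le8e^{s/2+2}\rho^{-1}\EE_TJ$.
\end{lemma}

\begin{proof}
Up to a constant, $\PP_T(\tau)J(\tau)$ equals $M_T(\tau)\prod_{i<j}\sin(\pi(\tau_j-\tau_i)/m)$. Suppose $\tau^\flat\ne\tau$. We bound the quotient of the values of $\PP_TJ/g$ at $\tau$ and at $\tau^\flat$.

The pair $(1,K)$ and the factor $1/g$ together contribute $\Theta(g)/\Theta(g+\rho_0)$, where $g=g(\tau)$. Since $m-g-\rho_0\ge\rho/2$, this is at most $e^{3/4}$ by \eqref{theta}. For the pairs $(i,K)$ with $1<i<K$, use \eqref{flat} and the concavity of $\log\sin$. The logarithm of their contribution is at most
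\[
\frac{\pi\rho_0}m\sum_{i=1}^{K-2}\cot\frac{\pi(i-\frac12)}\eta
=\frac{\pi\rho_0}m\sum_{i=1}^{s+2}\cot\frac{\pi(i-\frac12)}\eta\le\frac{s+2}2.
\]
Here we used $\cot(\pi-t)=-\cot t$ and $\cot t\le1/t$. By \eqref{mult}, the quotient is at most $e^{s/2+2}$. Finally, $g(\tau^\flat)\ge\rho_0+1>\rho/4$ in all cases. Sum over $\tau$.
\end{proof}

\subsubsection{Growth Away from a Node}

\begin{proposition}\label{right}
If $l\rho\le n\le m$, then $|Z_l(n)|\le C^{n/\rho+s}\,b(n)/b(l\rho)$.
\end{proposition}

\begin{proof}
Assume $n\notin T$. If $K=1$, then $J=1$ and \eqref{Z} suffices, so let $K\ge2$. Use Lemma \ref{coupling} with $d=\xi\rho$. As $\Theta$ decreases,
\[
\frac{J(\tau')}{J(\tau)}\le\prod_{j=2}^K\prod_{i<j}\frac{\Theta(\tau_j-\tau_i')}{\Theta(\tau_j-\tau_i)}.
\]
The intervals $[\tau_i,\tau_i']$ have disjoint interiors and total length at most $d$, and they lie to the right of $\tau_1$. By \eqref{theta}, the logarithm of the inner product is at most
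\[
\int_{\tau_1}^{\tau_1+d}\Big(\frac1m+\frac1{m-\tau_j+t}\Big)dt=\frac dm+\log\Big(1+\frac d{m-\tau_j+\tau_1}\Big).
\]
By \eqref{support}, $m-\tau_j\ge(K-j)\rho$. We use this for $j<K$ and Lemma \ref{gap} for $j=K$, and obtain
\begin{equation}\label{ratio}
\frac{\EE_{T'}J}{\EE_TJ}\le e^\xi\big(1+8e^{s/2+2}\xi\big)\prod_{i=1}^{K-1}\Big(1+\frac\xi i\Big).
\end{equation}

The last product grows with $K$, but this growth cancels in \eqref{Z}. Pairing the factors with $i\le K-p$ gives
\[
\prod_{i=1}^{K-p}\Big|1-\frac{\xi^2}{i^2}\Big|\le\prod_{1\le i<\xi}\frac{\xi^2}{i^2}\le e^{2\xi}.
\]
The product of the remaining $p-1$ factors in \eqref{ratio} is at most
\[
\prod_{i=1}^{p-1}\Big(1+\frac\xi i\Big)\le\binom{p-1+\lceil\xi\rceil}{p-1}\le2^{n/\rho},
\]
which also bounds the first product in \eqref{Z}. Since $n/\rho\ge\max\{1,\xi\}$, the claim follows.
\end{proof}

\begin{proposition}\label{everywhere}
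Let $a=\lceil s/2\rceil$ and $G=(s+1)\rho+r$. For $1\le n\le m$,
\[
|Z_l(n)|\le C^{\eta+r}\Big(\frac{m+r}G\Big)^r.
\]
\end{proposition}

\begin{proof}
Note that $G\le m+r$ and $l\ge(s+1)/2$. For $n\ge l\rho$, apply Proposition \ref{right} and \eqref{b}. Now let $n<l\rho$ and $n\notin T$. In \eqref{Z} we have $b(n)\le b(l\rho)$, and each of the two products has modulus at most $4^\eta$. It remains to bound $\EE_{T'}J/\EE_TJ$ when $K\ge2$.

Lemma \ref{coupling}, with $T$ and $T'$ exchanged, gives a coupling with $\tau'\preceq\tau$. Then $\tau'_j-\tau'_i\ge\tau_{j-1}-\tau_i$ for $i<j$. By \eqref{theta},
\[
J(\tau')\le\prod_{i<j<K}\Theta(\tau_j-\tau_i)\le J(\tau^\flat)\prod_{i<K}\frac m{m-\tau_K^\flat+\tau_i}.
\]
For $i\le r$, \eqref{support} and \eqref{flat} show that the denominator is at least
\[
\lfloor s/2\rfloor\rho+\rho_0+i\ge\frac{(s+1)\rho}{16}+\frac i2\ge\frac{iG}{16r}.
\]
For $i>r$ it is at least $(i-r)\rho$. So the last product is at most
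\[
\prod_{i=1}^r\frac{16r(m+r)}{iG}\prod_{i=1}^\eta\frac\eta i\le e^\eta\Big(\frac{16e(m+r)}G\Big)^r.
\]
By \eqref{flat}, \eqref{mult} and the dimension formula, $\PP_T(\tau)\le2^K\PP_T(\tau^\flat)$. Hence $\EE_TJ(\tau^\flat)\le2^{K+1}\EE_TJ$, which completes the proof.
\end{proof}

\subsubsection{Polynomial Tails}
If $A_ry$ vanishes beyond the transient, then $Y$ agrees with a polynomial at the positive nodes. In that case only $r$ cardinal functions are needed.

\begin{lemma}\label{tail}
Let $K\ge r$ and $y\in\Tcal_K$. Suppose $Y(l\rho)=P(l\rho)$ for $a<l\le a+K$, where $P$ is a polynomial of degree less than $r$. Then, for $(a+r)\rho<n\le m$,
\[
|Y(n)-P(n)|\le\sum_{l=a+1}^{a+r}|Z_l(n)|\,|Y(l\rho)|.
\]
\end{lemma}

\begin{proof}
Assume $n\notin T$, and list $T\cup\{n\}$ as $n_1<\dots<n_{N+1}$. For a function $X$ on these points, let $\mathcal L(X)$ be $X(n)$ minus the value at $n$ of the interpolant of $X|_T$ from $\Vcal_K$. Consider the divided differences
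\[
d_i(X)=[n_i,\dots,n_{i+r}]X=\sum_jd_{ij}X(n_j),\qquad1\le i\le K+1.
\]
Since $\mathcal L$ annihilates polynomials of degree less than $r$, we can write $\mathcal L=\sum_ic_id_i$.

We claim that the $c_i$ weakly alternate in sign, up to a common factor. Inserting a new point expresses each $d_i$ as a convex combination of the new divided differences with indices $i$ and $i+1$. Insert all missing integers in $[1,n_{N+1}]$. Then $(d_i(X))_i$ is obtained from $(\nabla^rX(t)/r!)_{1\le t\le n_{N+1}}$ by a product of nonnegative bidiagonal matrices. All minors of this product are nonnegative.

Choose $X_\nu$ with $\nabla^rX_\nu(t)=\omega^{\nu t}$ for $\nu\in\Lambda_K$. By \eqref{sine} and the Cauchy--Binet formula, the maximal minors of the $(K+1)\times K$ matrix $(d_i(X_\nu))$ are nonnegative multiples of a single number. This matrix has rank $K$: by Lemma \ref{det}, an element of $\Vcal_K$ killed by all $d_i$ is a polynomial of degree less than $r$. The vector $(c_i)$ lies in its left kernel, so it is proportional to the vector of signed maximal minors. This proves the claim.

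Each nonzero $d_{ij}$ has sign $(-1)^{i+r-j}$. Consequently there is no cancellation in $\sum_ic_id_{ij}$, and
\[
\sum_i|c_id_{ij}|=|Z_l(n)|\qquad\text{if }n_j=l\rho\in T,\ l>0.
\]
Now let $X=Y$ on $T$ and $X(n)=P(n)$. Then $\mathcal L(X)=P(n)-Y(n)$, and $d_i(X)=0$ for $i>r$. The remaining $d_i(X)$ involve only $n_1,\dots,n_{2r}$, and $X$ vanishes at the first $r$ of these. The triangle inequality finishes the proof.
\end{proof}

\subsection{Lower Frame Bound Estimate}\label{lower}
Throughout this subsection, $y\in\Tcal_K$ and $\alpha=\|A_ry\|_2$. We need two elementary extrapolation bounds.

\begin{lemma}\label{extra}
\begin{itemize}
\item[(a)] If a sequence $v$ satisfies a constant coefficient linear recurrence of order $N$ whose characteristic roots have modulus one, then $|v(n)|\le3^n\max_{0\le i<N}|v(i)|$ for $n\ge0$.
\item[(b)] Suppose $|z_i-z_j|\ge\gamma|i-j|$ and $|z-z_i|\le2\pi\gamma n$ for $1\le i,j\le n$, where $\gamma>0$. Then $|P(z)|\le C^n\max_i|P(z_i)|$ for every polynomial $P$ of degree less than $n$.
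\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $z_1,\dots,z_N$ be the roots. Modulo the characteristic polynomial, Newton's formula gives $z^n=\sum_{i<N}c_i\prod_{j\le i}(z-z_j)$, with $|c_i|\le\binom ni$. Substitute the shift operator for $z$ and use $\sum_i\binom ni2^i\le3^n$. For (b), Lagrange's formula gives the factor $\sum_i\frac{(2\pi n)^{n-1}}{(i-1)!(n-i)!}\le(4\pi e)^n$.
\end{proof}

\begin{proposition}\label{few}
If $\eta<8r$, then $\sigma^{-1}\le\big(C\min\{\rho,r/(s+1)\}\big)^r$.
\end{proposition}

\begin{proof}
With $a=\lceil s/2\rceil$ we have $Y=\sum_lY(l\rho)Z_l$. Proposition \ref{everywhere} and \eqref{Ybound} give
\[
M:=\max_{1-r\le n\le m}|Y(n)|\le\big(C\rho(m+r)/G\big)^r\alpha.
\]
Let $p=\lfloor(m+r)/N\rfloor\ge1$, so that $(m+r)/(2N)\le p\le m/K$. Each residue class modulo $p$ has at least $N$ terms in $[1-r,m]$. Lemma \ref{extra}(a), applied in each class, gives $|Y(n)|\le3^{3N}M$ for $1\le n\le m+rp$. Hence $\|\nabla_p^rY\|\le\sqrt\eta\,2^r3^{3N}M$.

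The sequence $\nabla_p^rY$ arises from $y$ by multipliers of modulus
\[
\Big|\frac{\sin(\pi\nu p/m)}{\sin(\pi\nu/m)}\Big|^r\ge(2p/\pi)^r,
\]
because $|\nu|p\le m/2$. Since $N\le9r$, we conclude that
\[
\|y\|\le\big(Cr/(m+r)\big)^rM\le(Cr\rho/G)^r\alpha.
\]
Finally, $r\rho/G\le\min\{\rho,r/(s+1)\}$.
\end{proof}

For larger $\eta$, we trade the first $j$ positive nodes for $j$ of the unused frequencies.

\begin{proposition}\label{many}
Let $\eta\ge8r$ and $s\le\eta/2$. If $0\le j\le\min\{r,s\}$ and $j\equiv s\pmod2$, then
\[
\sigma^{-1}\le C^r\Big[\min\Big\{\rho,\frac r{j+1}\Big\}^r+\Big(\frac\eta s\Big)^j\Big],
\]
where the last term is $1$ for $j=0$.
\end{proposition}

\begin{proof}
We may assume $\rho\ge2$, since $A_r=I$ for $\rho=1$. Let $\epsilon=s/\eta$, and denote the bracket by $M$.

\emph{Step 1: reduction to the transient.}
Put $\zeta_\nu=e^{-2\pi\imath\nu/\eta}$. Every $f\in\Tcal$ satisfies
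\begin{equation}\label{DFT}
\eta|\hat f_\nu|=\Big|\sum_{l=1}^\eta f(l\rho)\zeta_\nu^{l-1}\Big|.
\end{equation}
For $i\in\{j,s\}$, let $\Gamma_i=\{\zeta_\nu:\nu\in\Lambda\setminus\Lambda_{\eta-i}\}$. Then $\Gamma_j\subset\Gamma_s$, and $\Gamma_s$ consists of $s$ points with angular spacing $2\pi/\eta$, all within distance $\pi\epsilon$ of $-1$. Set
\[
Q(z)=\sum_{l=1}^{r-1}h_lz^{l-1}.
\]
As $h\in\Tcal_K$, we have $Q(\zeta)=-\sum_{l=r}^\eta h_l\zeta^{l-1}$ on $\Gamma_s$. By \eqref{steady} and Parseval's identity, $\sum_{\Gamma_s}|Q|^2\le\eta\alpha^2$.

Let $R(z)=\sum_{l=1}^jR_lz^{l-1}$ interpolate $Q$ on $\Gamma_j$. We claim that
\begin{equation}\label{R}
\sum_l|R_l|\le C^r\epsilon^{-j}\alpha.
\end{equation}
This is trivial for $j=0$. Otherwise put $n=\min\{r,s\}$ and $p=\lfloor s/n\rfloor$. The set $\Gamma_s$ contains $p$ disjoint progressions of length $n$ and step $p$. On one of them, $|Q|^2\le\eta\alpha^2/p\le2r\alpha^2/\epsilon$. Let $\tilde Q$, of degree less than $n$, interpolate $Q$ there. Then $\tilde Q=Q$ on $\Gamma_s$, since either $n=s$ or $\deg Q<n$.

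Lemma \ref{extra}(b) with $\gamma=2\epsilon/n$ gives $|\tilde Q(z)|\le C^r\epsilon^{-1/2}\alpha$ for $|z+1|\le2\pi\epsilon$. By Cauchy's formula, the divided differences of $\tilde Q$ of order $i$ on $\Gamma_j$ have modulus at most $C^r\epsilon^{-i-1/2}\alpha$. The Newton form of $R$ now gives \eqref{R}.

Define $h^0\in\Tcal$ by
\[
\sum_{l=1}^\eta h^0_lz^{l-1}=R(z)+\sum_{l=r}^\eta h_lz^{l-1}.
\]
This polynomial vanishes on $\Gamma_j$, so $h^0\in\Tcal_{\eta-j}$. Put $y^0=B^{-1}h^0$ and $y^1=y-y^0\in\Tcal_{\eta-j}$, and let $Y^1,h^1$ be attached to $y^1$. Then
\begin{equation}\label{split}
\|y^0\|\le C^rM\alpha,\qquad h^1_l=0\quad(r<l\le\eta).
\end{equation}

\emph{Step 2: a bound between the nodes.}
By \eqref{split}, $Y^1$ agrees at $\rho,2\rho,\dots,m$ with a polynomial $P$ of degree less than $r$. Apply the first bound in \eqref{Ybound} to $y^0$ and the second to $y$. Together with \eqref{b}, this gives
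\[
\frac{|Y^1(l\rho)|}{b(l\rho)}\le\|y^0\|+\frac{8^r\rho^r\alpha}{b((j+1)\rho)}\le C^rM\alpha\qquad(j<l\le j+r).
\]
Use Lemma \ref{tail} and Proposition \ref{right}, with $\eta-j$ in place of $K$ and with $a=j$. Since $b(4r\rho)\le(5e\rho)^r$, they give
\[
|Y^1(n)-P(n)|\le C^r\rho^rM\alpha\qquad(2r\rho<n\le4r\rho).
\]
As $h^1=\rho^{-r}\nabla_\rho^r(Y^1-P)$, we obtain
\begin{equation}\label{window}
|h^1(n)|\le C^rM\alpha\qquad(3r\rho<n\le4r\rho).
\end{equation}

\emph{Step 3: return to the transient.}
Let $z_l=\omega^{l\rho}$. Up to a factor of modulus one, $h^1(n)$ is a polynomial of degree less than $\eta$ in $z=\omega^n$. By \eqref{split}, this polynomial has the form
\[
\frac{z^\eta-1}{\prod_{l=1}^r(z-z_l)}\,H(z),\qquad\deg H<r.
\]
Consider the $r$ points $n=(3r+i)\rho+\lfloor\rho/2\rfloor$, $0\le i<r$. There $|z^\eta-1|\ge1$ and $|z-z_l|\le8\pi r/\eta$. So \eqref{window} gives $|H(z)|\le(Cr/\eta)^rM\alpha$ at these points. Lemma \ref{extra}(b) with $\gamma=4/\eta$ gives a bound of the same form at $z_1,\dots,z_r$. Hence, for $l\le r$,
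\[
|h^1_l|=\frac{\eta|H(z_l)|}{\prod_{i\le r,\,i\ne l}|z_l-z_i|}\le\frac{\eta^r|H(z_l)|}{(l-1)!\,(r-l)!}\le C^rM\alpha.
\]
By \eqref{beta} and \eqref{split}, $\|y\|\le\|y^0\|+(\pi/2)^r\|h^1\|\le C^rM\alpha$.
\end{proof}

\begin{proposition}\label{lowerbound}
For all parameters, $\sigma\ge(C\kappa)^{-r}$.
\end{proposition}

\begin{proof}
By Proposition \ref{few}, we may assume $\eta\ge8r$. Put $\kappa_0=\min\{\rho,r\}$. We first show that
\begin{equation}\label{crit}
\sigma^{-1}\le(C\kappa_0)^r.
\end{equation}
Since $\Tcal_K\subset\Tcal_{K+2}$, it suffices to treat $s=0$ and $s=1$. For $s=0$, take $j=0$ in Proposition \ref{many}. For $s=1$, taking $j=1$ gives
\begin{equation}\label{odd}
\sigma^{-1}\le C^r(\kappa_0^r+\eta).
\end{equation}

To remove the term $\eta$, we compare with the problem having $\eta+1$ blocks. Let $h'\in\Tcal$ have samples $h_1,\dots,h_{r-1},0,\dots,0$, and put $y'=B^{-1}h'$. By \eqref{beta} and \eqref{steady}, $\|y-y'\|\le(\pi/2)^r\alpha$, so $\|A_ry'\|_2\le C^r\alpha$. Explicitly,
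\[
y'(n)=\sum_{l=1}^{r-1}h_l\cdot\frac1\eta\sum_{\nu\in\Lambda}f_{n/\rho-l}(\nu/\eta),\qquad f_t(\xi)=e^{2\pi\imath t\xi}\beta(\xi)^{-r}.
\]
Define $\tilde y$ by the same formula, with $\eta+1$ and $\Lambda_{\eta+1}$ in place of $\eta$ and $\Lambda$.

Since $|\beta'|\le\pi$, we have $|f_t|+|f_t'|\le C^r$ on $[-\frac12,\frac12]$ for $|t|\le r$. Both inner sums are Riemann sums for the integral of $f_t$ over this interval. Thus $|y'(n)-\tilde y(n)|\le C^r\|h'\|/\eta$ for $1\le n\le r\rho$. By \eqref{steady}, the decimations of $y'$ and $\tilde y$ vanish from index $r$ on, and their earlier entries differ by at most the same bound. The case $s=0$, applied to $\tilde y$, now yields
\[
\|h'\|\le\|\tilde y\|\le(C_1\kappa_0)^r\big(\alpha+\|h'\|/\eta\big)
\]
with $C_1$ absolute. If $\eta\ge2(C_1\kappa_0)^r$, the last term can be absorbed, and \eqref{crit} follows. Otherwise \eqref{crit} follows from \eqref{odd}.

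Next let $s\le\eta/2$ and $\kappa<\kappa_0$. Then $\kappa=\max\{w,r/(s+1)\}<r$, so $j_0=\min\{s,\lfloor r/w\rfloor\}\ge1$. Choose $j\in\{j_0-1,j_0\}$ with the parity of $s$. We have
\[
\frac r{j+1}\le\frac{2r}{j_0+1}\le2\kappa,\qquad\Big(\frac\eta s\Big)^j\le(2w^w)^j\le(2\kappa)^r,
\]
and Proposition \ref{many} gives the result.

Finally, if $s>\eta/2$, increase $K$ by an even number until $\eta/2-2<s\le\eta/2$. Then $s+1>3\eta/8>r$, so the new value of $\kappa$ is at most $2$. The cases already proved give $\sigma\ge C^{-r}$.
\end{proof}

\subsection{Sharpness of the Frame Bound}\label{upper}

\begin{proposition}\label{upperbound}
For all parameters, $\sigma\le(C/\kappa)^r$.
\end{proposition}

\begin{proof}
Let $j=\min\{s,\lceil r/w\rceil\}\le r$. By \eqref{kappa},
\[
\frac{j+1}r+\frac1\rho\le\min\Big\{\frac{s+1}r,\frac1w\Big\}+\frac2r+\frac1\rho\le\frac4\kappa.
\]
Choose distinct $\nu_1,\dots,\nu_j\in\Lambda\setminus\Lambda_K$, and impose on $y\in\Tcal$ the $\eta-1$ conditions
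\[
\hat y_{\nu_1}=\dots=\hat y_{\nu_j}=0,\qquad Y(l\rho)=0\quad(j+2\le l\le\eta).
\]
There is a solution with $\|y\|=1$. By \eqref{Ybound} and \eqref{b},
\begin{equation}\label{small}
\|A_ry\|_2\le2^r\rho^{-r}\sqrt{j+1}\;b((j+1)\rho)\le(C/\kappa)^r.
\end{equation}
If $j=s$, then $y\in\Tcal_K$ and we are done.

Suppose $j<s$. Then $j\ge r/w$, so $r/(s+1)<w$ and $\kappa\le w$. Since $h_l=0$ for $j+r+2\le l\le\eta$, the polynomial $Q(z)=\sum_{l=1}^\eta h_lz^{l-1}$ has degree at most $j+r$. Its coefficients have modulus at most $1$, and it vanishes at $\zeta_{\nu_1},\dots,\zeta_{\nu_j}$. Its divided differences of order $j$ on the unit circle are bounded by $\sum_{i\le j+r}\binom ij\le2^{2r+1}$. Therefore, for $\nu\in\Lambda\setminus\Lambda_K$,
\[
|Q(\zeta_\nu)|\le2^{2r+1}(2\pi s/\eta)^j\le C^rw^{-wj}\le(C/\kappa)^r.
\]
Let $y_K$ be the orthogonal projection of $y$ onto $\Tcal_K$. By \eqref{DFT} and \eqref{beta}, $\|y-y_K\|\le(C_2/\kappa)^r$ with $C_2$ absolute. If $\kappa\ge2C_2$, then $\|y_K\|\ge1/2$, and \eqref{small} gives
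\[
\sigma\le2\big(\|A_ry\|_2+\sqrt r\,\|y-y_K\|\big)\le(C/\kappa)^r.
\]
If $\kappa<2C_2$, the bound $\sigma\le\sqrt r$ suffices.
\end{proof}

\subsection{Data Storage Efficiency}

\begin{proposition}\label{bits}
The set $A_r\mathscr A^m$ has at most $(2L\rho^r)^{2\eta}$ elements.
\end{proposition}

\begin{proof}
Each row of $\rho^rA_r=D_\rho(\rho S)^r$ consists of nonnegative integers with sum at most $\rho^r$. So the real part of each entry of $\rho^rA_rq$ lies in a fixed progression of step $\delta$ with at most $(2L-1)\rho^r+1\le2L\rho^r$ terms. The same holds for the imaginary part.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{other}}
Suppose $A_r\Phi$ has lower frame bound $A>0$. By \eqref{SD}, $A_r(\Phi x-q)=\rho^{-r}\Delta^rD_\rho u$. Hence
\begin{equation}\label{error}
\mathscr E\le2^r\sqrt{\eta/A}\;\|u\|_\infty\rho^{-r}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
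By \eqref{UGF}, $y=\Phi x$ belongs to $\Tcal_K$ and $\|y\|^2\ge\eta C_{\phi_0}\|x\|_2^2$. Proposition \ref{lowerbound} gives (a). For the harmonic frame with $k=K$, equality holds and $\Phi$ maps onto $\Tcal_K$, so Proposition \ref{upperbound} gives (b). Part (c) follows from (a) and \eqref{error}. Part (d) follows from (c) and Proposition \ref{bits}, since $\rho^{-r}=2L\cdot2^{-\mathscr R/(2\eta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{other}]
(a) Define $h$ from $y=\Phi x$ as in Section \ref{roadmap}. Parseval's identity, \eqref{beta} and \eqref{steady} remain valid. As $h$ has $k$ frequencies, the Cauchy--Schwarz inequality gives $|h_l|^2\le(k/\eta)\|h\|^2$. Thus
\[
\|A_ry\|_2^2\ge\sum_{l=r}^\eta|h_l|^2\ge\Big(1-\frac{(r-1)k}\eta\Big)\Big(\frac2\pi\Big)^{2r}\eta C_{\phi_0}\|x\|_2^2,
\]
and \eqref{error} applies.

(b) Let $f(t)=\langle x,e^{2\pi\imath\Omega t/\eta}\phi_0\rangle$. As $\rho\to\infty$,
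\[
\rho^{-r}(\Delta^{-r}\Phi x)_{l\rho}\longrightarrow\int_0^l\frac{(l-t)^{r-1}}{(r-1)!}f(t)\,dt.
\]
So the matrices $A_r\Phi$ converge. By \eqref{error}, it suffices to show that each of them, and their limit, is injective.

Let $z_1,\dots,z_n$ be the distinct numbers among $e^{\pm2\pi\imath\lambda_j/\eta}$, so $n\le\eta$. The polynomial $\Pi(z)=(z-1)^r\prod_i(z-z_i)$ is real and has no zero on $(-\infty,0]$. Let $\mathcal W$ be the span of the functions $t^iz^t$, where $z$ is a root of $\Pi$, $i$ is less than its multiplicity, and powers are principal.

For finite $\rho$, we can write $Y(\cdot)=\Psi(\cdot/\rho)$ with $\Psi\in\mathcal W$. If $A_r\Phi x=0$, then $\Psi$ vanishes at $1,\dots,n$ and at $-i/\rho$ for $0\le i<r$. In the limiting case, take $\Psi$ to be the $r$-fold integral of $f$; the latter zeros become a zero of order $r$ at $0$. We show that $\Psi=0$, which forces $x=0$. Since $\mathcal W$ is closed under conjugation, we may assume $\Psi$ is real.

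Put $a=\lfloor(r-1)/\rho\rfloor$, with $a=0$ in the limiting case. By partial fractions,
\[
\Psi(t)=\frac1{2\pi\imath}\oint z^{t+a}\frac{P(z)}{\Pi(z)}\,dz,\qquad\deg P<n+r,
\]
where the contour surrounds the roots in $\CC\setminus(-\infty,0]$. The Laurent coefficients of $P/\Pi$ at infinity are $\Psi(-a),\Psi(1-a),\dots$. They are real, and the first $n+a+1$ vanish. Hence $P$ is real and $\deg P\le r-a-2$. Collapsing the contour onto the negative axis gives
\[
\Psi(t)=\pm\frac{\sin\pi t}\pi\,I(t),\qquad I(t)=\int_0^\infty\xi^{t+a}\frac{P(-\xi)}{\Pi(-\xi)}\,d\xi\qquad(-a-1<t<n+1).
\]
Thus $I$ has at least $r-a-1$ zeros in this interval, counted with multiplicity.

If $P\ne0$, this contradicts Descartes' rule of signs, by which $I$ has no more zeros than its integrand has sign changes. For completeness, the rule follows by induction from Rolle's theorem: if the sign changes at $\xi_0$, differentiating $\xi_0^{-t}I(t)$ inserts the factor $\log(\xi/\xi_0)$ and removes that change. So $P=0$ and $\Psi=0$.
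\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar} A. H. Barnett, \emph{How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?}, SIAM Rev. 64 (2022); arXiv:2004.09643.

\bibitem{BPY} J. J. Benedetto, A. M. Powell, and \"O. Y{\i}lmaz, \emph{Sigma-Delta ($\Sigma\Delta$) quantization and finite frames}, IEEE Trans. Inform. Theory 52 (2006).

\bibitem{BLPY} J. Blum, M. Lammers, A. M. Powell, and \"O. Y{\i}lmaz, \emph{Sobolev duals in frame theory and Sigma-Delta quantization}, J. Fourier Anal. Appl. 16 (2010).

\bibitem{BD} C. de Boor and R. DeVore, \emph{A geometric proof of total positivity for spline interpolation}, Math. Comp. 45 (1985).

\bibitem{BF} A. Borodin and P. L. Ferrari, \emph{Anisotropic growth of random surfaces in $2+1$ dimensions}, Comm. Math. Phys. 325 (2014).

\bibitem{Can} J. C. Candy, \emph{Decimation for sigma delta modulation}, IEEE Trans. Commun. 34 (1986).

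\bibitem{CG} E. Chou and C. S. G\"unt\"urk, \emph{Distributed noise-shaping quantization: II. Classical frames}, Excursions in Harmonic Analysis, Vol. 5, Birkh\"auser, 2017.

\bibitem{DD} I. Daubechies and R. DeVore, \emph{Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order}, Ann. of Math. 158 (2003).

\bibitem{DS} I. Daubechies and R. Saab, \emph{A deterministic analysis of decimation for Sigma-Delta quantization of bandlimited functions}, IEEE Signal Process. Lett. 22 (2015); arXiv:1506.00179.

\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}, Springer, 1991.

\bibitem{IS} M. Iwen and R. Saab, \emph{Near-optimal encoding for Sigma-Delta quantization of finite frame expansions}, J. Fourier Anal. Appl. 19 (2013); arXiv:1307.2136.

\bibitem{L1} K.-C. Lin, \emph{Analysis of decimation on finite frames with Sigma-Delta quantization}, arXiv:1803.02921.

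\bibitem{L2} K.-C. Lin, \emph{Adapted decimation on finite frames for arbitrary orders of Sigma-Delta quantization}, arXiv:1902.05976.

\bibitem{O1} G. Olshanski, \emph{Projections of orbital measures, Gelfand--Tsetlin polytopes, and splines}, J. Lie Theory 23 (2013), 1011--1022.

\bibitem{O2} G. Olshanski, \emph{Characters of classical groups, Schur-type functions, and discrete splines}, arXiv:2307.05160.

\bibitem{SU} R. Shah and J. Urschel, \emph{On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices}, arXiv:2604.15135.

\bibitem{Tur} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications}, Wiley, 1984.

\end{thebibliography}

\end{document}
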